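\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bs}{\boldsymbol}
\newcommand{\HK}{\mathcal{H}_K}

\begin{document}
\title{\bf A Shorter Look at Kernel DWD: An Elementary Proof of Bayes Risk Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance weighted discrimination (DWD) is a large-margin classifier closely related to the support vector machine. Wang and Zou (2015) proved that the kernel DWD with a universal kernel is Bayes risk consistent whenever $\lambda_n\to0$ and $n\lambda_n\to\infty$. We prove their theorem at full strength in about one page. The argument has two main steps. First, we add the test point to the training data, and one chain of three inequalities shows that its loss barely changes. Second, we overwrite the classifier by a constant multiple of the Bayes rule wherever its sign is wrong. The DWD loss is linear near the origin, so the loss saved in this way bounds the excess misclassification error. We need no optimality equations, uniform deviation bounds or calibration theory, and we never compute the minimal conditional risk.
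\end{abstract}

\section{Introduction}
In binary classification one observes independent copies $\{(\bs x_i,y_i)\}_{i=1}^n$ of a random pair $(\bs X,Y)\in\mathbb R^p\times\{-1,1\}$, fits a function $f$, and predicts new labels by the sign of $f$. A method is Bayes risk consistent if its error rate tends to the smallest possible one as $n$ grows. \citet{MarronEtAl2007} introduced distance weighted discrimination (DWD) as an alternative to the support vector machine (SVM) and asked whether it has this property. \citet[Theorem 1]{WangZou2015} gave a positive answer for the generalized DWD in a reproducing kernel Hilbert space (RKHS).

Their proof follows \citet{Zhang2004} and has three parts. For the approximation error, it truncates the explicit population minimizer and applies Lusin's theorem. For the estimation error, it combines the KKT condition with $n$ leave-one-out fits. To pass from the DWD loss to the error rate, it computes the minimal conditional risk and bounds it by calculus. The shortest alternative we know is assembled from general results: the approximation theory of \citet{SteinwartEtAl2006}, the replace-one stability analysis of \citet[Chapter 13]{SSBD2014}, and a comparison theorem from \citet{BartlettEtAl2006} or \citet{FanXiang2019}.

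In this paper we give a proof that shortens this second route as well and quotes none of its results. The estimation error is handled by a single auxiliary fit, which is symmetric in the training data and the test point. The comparison theorem is replaced by a direct correction of the classifier on the set where it is wrong.

Several of the ideas are inherited. Stability of penalized kernel estimators is due to \citet{BousquetElisseeff2002} and \citet{Zhang2003}. Testing a minimizer against a midpoint appears in the former, and the use of $n+1$ exchangeable points in the latter; see also \citet{MourtadaRosasco2022} for ridge regression. Our approximation step is the usual truncation and density argument \citep[Chapter 5]{SteinwartChristmann2008}. We claim no new stability principle. Our contribution is the pared-down form of these steps, together with the correction argument.

Section~\ref{sec:review} recalls the kernel DWD. Section~\ref{sec:theory} states three lemmas and the theorem, and compares the proof with earlier ones. Section~\ref{sec:discussion} discusses its scope, and the appendix contains all the proofs.

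\section{Review of Kernel DWD}
\label{sec:review}

\subsection{Generalized DWD loss}
Fix $q>0$ and write $c=q/(q+1)$. The generalized DWD loss and its derivative are
\begin{equation*}
V_q(t)=\begin{cases}1-t,&t\le c,\\ (1-c)(c/t)^q,&t>c,\end{cases}
\qquad
V_q'(t)=\begin{cases}-1,&t\le c,\\ -(c/t)^{q+1},&t>c.\end{cases}
\end{equation*}
The derivative is nondecreasing and lies in $[-1,0)$, which gives two properties:
\begin{itemize}
\item[(a)] $V_q$ is convex, nonincreasing and $1$-Lipschitz, and $V_q(t)\downarrow0$ as $t\to\infty$;
\item[(b)] $V_q(t)\ge1-t$ for all $t$, with equality when $t\le c$.
\end{itemize}
We set $V_q(\infty)=0$, $V_q(-\infty)=\infty$ and $0\cdot\infty=0$.

\subsection{Kernel DWD in RKHS}
Throughout, $\bs X$ takes values in a compact set $\mathcal X\subset\mathbb R^p$, and the kernel $K$ is \textit{universal} \citep{Steinwart2001}. This means that its RKHS $\HK$ is a subspace of $C(\mathcal X)$ that is dense in the supremum norm. We write $\|\cdot\|$ for the norm of $\HK$ and $B=\sup_{\bs x}K(\bs x,\bs x)$, so the reproducing property gives $|f(\bs x)|\le\sqrt B\,\|f\|$. For $\lambda_n>0$, the kernel DWD is\footnote{Any criterion $J$ of this form has a unique minimizer, which is measurable in the data. Projection onto the span of the $K(\bs x_i,\cdot)$ does not increase $J$, and on that span $J$ is continuous and coercive. Uniqueness follows from strict convexity. The space $\HK$ has a dense sequence $(g_j)$, since the $K(\bs x,\cdot)$ with $\bs x$ in a countable dense set span a dense subspace. The first $g_j$ with $J(g_j)<\inf J+1/k$ is measurable in the data, and it tends to the minimizer as $k\to\infty$ by \eqref{eq:mid}.}
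\begin{equation}
\hat f_n=\argmin_{f\in\HK}\left[\frac1n\sum_{i=1}^nV_q\big(y_if(\bs x_i)\big)+\lambda_n\|f\|^2\right].
\label{eq:dwd}
\end{equation}

For a Borel function $f:\mathcal X\to[-\infty,\infty]$, define
$$
L(f)=E\,V_q\big(Yf(\bs X)\big),\qquad R(f)=P\big(Y\ne\sign f(\bs X)\big),
$$
where $\sign(0)=1$. Let $\eta(\bs x)=P(Y=1\mid\bs X=\bs x)$. The Bayes rule is $f^\star=\sign(2\eta-1)$. The approximation and estimation errors of \citet{WangZou2015} are
$$
\varepsilon_A=\inf_{\HK}L-L(\tilde f),\qquad \varepsilon_E(f)=L(f)-\inf_{\HK}L,
$$
where
\begin{equation}
\tilde f=\begin{cases}
c\,\{\eta/(1-\eta)\}^{1/(q+1)},&\eta>1/2,\\
0,&\eta=1/2,\\
-c\,\{(1-\eta)/\eta\}^{1/(q+1)},&\eta<1/2.
\end{cases}
\label{eq:ftilde}
\end{equation}
The function $\tilde f$ is infinite where $\eta\in\{0,1\}$.

\section{A Short Proof of Bayes Risk Consistency}
\label{sec:theory}

\subsection{Kernel learning theory}
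We use one standard fact from measure theory: for every Borel probability measure $\nu$ on a compact set $\mathcal X\subset\mathbb R^p$, the space $C(\mathcal X)$ is dense in $L^1(\nu)$ \citep[Theorems 2.18 and 3.14]{Rudin1987}. It implies that nothing is gained by leaving $\HK$.

\begin{Lemma}\label{lm:approx}
For every Borel function $u:\mathcal X\to[-\infty,\infty]$, we have $\inf_{\HK}L\le L(u)$.
\end{Lemma}

Now take $f\in\HK$ and replace it by $cf^\star$ wherever its sign is wrong. By (b), this lowers $L$ by at least $c$ times the excess error rate. By Lemma~\ref{lm:approx}, it cannot lower $L$ by more than $\varepsilon_E(f)$.

\begin{Lemma}\label{lm:repair}
For every $f\in\HK$, we have $0\le R(f)-R(f^\star)\le\varepsilon_E(f)/c$.
\end{Lemma}

The training data enter only through the next lemma.

\begin{Lemma}\label{lm:oracle}
If $B<\infty$, then for every $n\ge1$ and every $g\in\HK$,
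$$
E\,L(\hat f_n)\le L(g)+\lambda_n\|g\|^2+\frac{2B}{n\lambda_n}.
$$
\end{Lemma}

Together the lemmas yield the theorem of \citet{WangZou2015}.

\begin{theorem}\label{thm:main}
Let $q>0$, let $\mathcal X$ be compact, let $K$ be universal, and let $\hat f_n$ be given by \eqref{eq:dwd}. For every distribution of $(\bs X,Y)$:
\begin{itemize}
\item[(1)] $\varepsilon_A=0$.
\item[(2)] If $B<\infty$, $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $\varepsilon_E(\hat f_n)\to0$ and $R(\hat f_n)\to R(f^\star)$, both in mean and in probability.
\end{itemize}
\end{theorem}

\noindent{\bf Remark 1.} \citet{WangZou2015} also assume $P(\eta(\bs X)=1/2)=0$, which is not needed above. Under that assumption, the conclusion persists even if every tie $f(\bs X)=0$ is counted as an error. Indeed, the excess error is at most $P(\bs X\in A)$ with $A=\{ff^\star\le0\}$. By \eqref{eq:repair}, this is at most $P(|2\eta(\bs X)-1|\le\delta)+\varepsilon_E(f)/(c\delta)$ for every $\delta>0$. Take $f=\hat f_n$, let $n\to\infty$, and then let $\delta\to0$.

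\subsection{Comparison with existing proofs}

\noindent{\bf Remark 2.} Lemma~\ref{lm:approx} clips the values of an arbitrary function, whereas \citet{WangZou2015} truncate $\tilde f$ along level sets of $\eta$. Their two tail estimates are replaced by the single number $V_q(m)$. This step is standard, but stating it for every $u$ lets it serve twice, in part (1) and in Lemma~\ref{lm:repair}.

\vspace{0.1in}
\noindent{\bf Remark 3.} The largest saving over the existing routes is in Lemma~\ref{lm:repair}. Both \citet{WangZou2015} and \citet{FanXiang2019} find the population minimizer, substitute it into the conditional risk, and differentiate the result with respect to $|2\eta-1|$. The general method of \citet{BartlettEtAl2006} builds a convex transform from the minimal conditional risk and applies Jensen's inequality, after which the transform must still be bounded. Our proof can be read as testing their conditional risk at $\pm c$, where the loss is linear. It needs no minimizer and no transform, and it gives the same constant $(q+1)/q$ as the explicit calculations. In particular, the proof that $R(\hat f_n)\to R(f^\star)$ involves neither $\tilde f$ nor Fisher consistency.

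\vspace{0.1in}
\noindent{\bf Remark 4.} The inequality in Lemma~\ref{lm:oracle} is known: it is the kernel form of Corollary 13.8 in \citet{SSBD2014}. Their derivation passes through an identity for the expected gap between test and training loss, a lemma on strongly convex functions, and a stability bound for replacing an observation. Adding an observation is more economical. The two criteria then differ by one term, so stability is the single line \eqref{eq:chain}. The enlarged fit is compared directly with $g$, so the training loss of $\hat f_n$ never has to be estimated. The argument also works at a fixed $n$. In the leave-one-out proof of \citet{WangZou2015}, each deleted fit has parameter $n\lambda_n/(n-1)$, so identifying it with $\hat f_{n-1}$ requires a reindexing of the sequence $(\lambda_n)$.

\section{Discussion}
\label{sec:discussion}
We have derived the Bayes risk consistency of the kernel DWD from one truncation, one correction and one added observation. The three lemmas use the loss only through (a) and (b), and they do not need it to be differentiable. They therefore hold unchanged, and so does part (2) of the theorem, for the hinge loss of the SVM ($c=1$). The same is true for those losses of \citet{LiuEtAl2011} whose linear piece ends at a positive margin $c$. The power form of the DWD tail matters only in checking that \eqref{eq:ftilde} is a population minimizer. Like the original theorem, ours concerns the estimator \eqref{eq:dwd}, which has no separate unpenalized intercept.

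\section*{Appendix: technical proofs}

\noindent{\bf\large Proof of Lemma~\ref{lm:approx}}

For $m>0$, let $u_m=\max\{-m,\min\{u,m\}\}$. The space $\HK$ is uniformly dense in $C(\mathcal X)$, hence dense in $L^1(P_{\bs X})$. By (a), $|L(g)-L(u_m)|\le E|g(\bs X)-u_m(\bs X)|$ for $g\in\HK$, so $\inf_{\HK}L\le L(u_m)$. Since $Yu_m(\bs X)\ge\min\{Yu(\bs X),m\}$, property (a) also gives $L(u_m)\le L(u)+V_q(m)$. Let $m\to\infty$. \qed

\vspace{0.15in}
\noindent{\bf\large Proof of Lemma~\ref{lm:repair}}

Let $A=\{ff^\star\le0\}$, and let $u$ equal $cf^\star$ on $A$ and $f$ elsewhere. We suppress the argument $\bs X$. On $A$, property (b) gives $V_q(Yf)\ge1-Yf$ and $V_q(Yu)=1-cYf^\star$. By Lemma~\ref{lm:approx} and the identity $E(Y\mid\bs X)=|2\eta-1|f^\star$,
\begin{equation}
\begin{aligned}
\varepsilon_E(f)\ge L(f)-L(u)&\ge E\big[I_A\,Y(cf^\star-f)\big]\\
&=E\big[I_A\,|2\eta-1|\,(c-ff^\star)\big]\ge c\,E\big[I_A\,|2\eta-1|\big].
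\end{aligned}
\label{eq:repair}
\end{equation}
The rules $\sign f$ and $f^\star$ can differ only on $A$. Where they differ, the conditional error probability of $\sign f$ is larger by $|2\eta-1|$. Hence $0\le R(f)-R(f^\star)\le E[I_A|2\eta-1|]$. \qed

\vspace{0.15in}
\noindent{\bf\large Proof of Lemma~\ref{lm:oracle}}

Draw one more independent copy $(\bs x_0,y_0)$ of $(\bs X,Y)$. Write $\ell_i(f)=V_q(y_if(\bs x_i))$, and let $h$ be the minimizer over $\HK$ of
$$
J(f)=\sum_{i=0}^n\ell_i(f)+n\lambda_n\|f\|^2.
$$
For any $f\in\HK$, convexity of the $\ell_i$ and the parallelogram law give
\begin{equation}
J(h)\le J\Big(\frac{f+h}{2}\Big)\le\frac{J(f)+J(h)}{2}-\frac{n\lambda_n}{4}\|f-h\|^2.
\label{eq:mid}
\end{equation}
Consequently,
\begin{equation}
\frac{n\lambda_n}{2}\|\hat f_n-h\|^2\;\le\;J(\hat f_n)-J(h)\;\le\;\ell_0(\hat f_n)-\ell_0(h)\;\le\;\sqrt B\,\|\hat f_n-h\|.
\label{eq:chain}
\end{equation}
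The first inequality is \eqref{eq:mid} rearranged. The second holds because $\hat f_n$ minimizes $J-\ell_0$. The third holds because $V_q$ is $1$-Lipschitz and $|f(\bs x_0)|\le\sqrt B\|f\|$. The two ends of \eqref{eq:chain} give $\|\hat f_n-h\|\le2\sqrt B/(n\lambda_n)$, and therefore
$$
\ell_0(\hat f_n)\le\ell_0(h)+\frac{2B}{n\lambda_n}.
$$

Now take expectations. By independence, $E\,\ell_0(\hat f_n)=E\,L(\hat f_n)$. Permuting the $n+1$ observations leaves $h$ unchanged, so all the $\ell_i(h)$ have the same mean. Thus
$$
E\,\ell_0(h)\le\frac{E\,J(h)}{n+1}\le\frac{E\,J(g)}{n+1}\le L(g)+\lambda_n\|g\|^2,
$$
which proves the lemma. \qed

\vspace{0.15in}
\noindent{\bf\large Proof of Theorem~\ref{thm:main}}

{\bf Part} (1). Lemma~\ref{lm:approx} with $u=\tilde f$ gives $\varepsilon_A\le0$. For the reverse inequality, it suffices to check at each $\bs x$ that $\tilde f$ minimizes the conditional risk $\zeta(t)=\eta V_q(t)+(1-\eta)V_q(-t)$, which is convex and nonnegative. By symmetry, assume $\eta\ge1/2$. If $1/2<\eta<1$, then $\tilde f>c$ and $\zeta'(\tilde f)=-\eta(c/\tilde f)^{q+1}+1-\eta=0$. If $\eta=1/2$, then $\zeta'(0)=0$. If $\eta=1$, then $\zeta(\infty)=0$.

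{\bf Part} (2). For each fixed $g\in\HK$, Lemma~\ref{lm:oracle} gives $\limsup_nE\,L(\hat f_n)\le L(g)$. Taking the infimum over $g$ and using $\varepsilon_E(\hat f_n)\ge0$, we obtain $E\,\varepsilon_E(\hat f_n)\to0$. Lemma~\ref{lm:repair} then gives $E|R(\hat f_n)-R(f^\star)|\to0$. Both limits hold in probability by Markov's inequality. \qed

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2006)]{BartlettEtAl2006}
Bartlett, P., Jordan, M., and McAuliffe, J. (2006), ``Convexity, classification, and risk bounds,'' \textit{Journal of the American Statistical Association}, 101(473), 138--156.

\bibitem[Bousquet and Elisseeff(2002)]{BousquetElisseeff2002}
Bousquet, O. and Elisseeff, A. (2002), ``Stability and generalization,'' \textit{Journal of Machine Learning Research}, 2, 499--526.

\bibitem[Fan and Xiang(2019)]{FanXiang2019}
Fan, J. and Xiang, D.-H. (2019), ``Comparison theorems on large-margin learning,'' arXiv:1908.04470.

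\bibitem[Liu et~al.(2011)]{LiuEtAl2011}
Liu, Y., Zhang, H., and Wu, Y. (2011), ``Hard or soft classification? Large-margin unified machines,'' \textit{Journal of the American Statistical Association}, 106(493), 166--177.

\bibitem[Marron et~al.(2007)]{MarronEtAl2007}
Marron, J.S., Todd, M., and Ahn, J. (2007), ``Distance-weighted discrimination,'' \textit{Journal of the American Statistical Association}, 102(480), 1267--1271.

\bibitem[Mourtada and Rosasco(2022)]{MourtadaRosasco2022}
Mourtada, J. and Rosasco, L. (2022), ``An elementary analysis of ridge regression with random design,'' arXiv:2203.08564.

\bibitem[Rudin(1987)]{Rudin1987}
Rudin, W. (1987), \textit{Real and Complex Analysis}, 3rd edition, McGraw-Hill, New York.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{SSBD2014}
Shalev-Shwartz, S. and Ben-David, S. (2014), \textit{Understanding Machine Learning: From Theory to Algorithms}, Cambridge University Press, Cambridge.

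\bibitem[Steinwart(2001)]{Steinwart2001}
Steinwart, I. (2001), ``On the influence of the kernel on the consistency of support vector machines,'' \textit{Journal of Machine Learning Research}, 2, 67--93.

\bibitem[Steinwart and Christmann(2008)]{SteinwartChristmann2008}
Steinwart, I. and Christmann, A. (2008), \textit{Support Vector Machines}, Springer, New York.

\bibitem[Steinwart et~al.(2006)]{SteinwartEtAl2006}
Steinwart, I., Hush, D., and Scovel, C. (2006), ``Function classes that approximate the Bayes risk,'' in \textit{Learning Theory (COLT 2006)}, Springer, 79--93.

\bibitem[Wang and Zou(2015)]{WangZou2015}
Wang, B. and Zou, H. (2015), ``Another look at DWD: thrifty algorithm and Bayes risk consistency in RKHS,'' arXiv:1508.05913.

\bibitem[Zhang(2003)]{Zhang2003}
Zhang, T. (2003), ``Leave-one-out bounds for kernel methods,'' \textit{Neural Computation}, 15(6), 1397--1437.

\bibitem[Zhang(2004)]{Zhang2004}
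Zhang, T. (2004), ``Statistical behavior and consistency of classification methods based on convex risk minimization,'' \textit{The Annals of Statistics}, 32(1), 56--85.

\end{thebibliography}
\end{document}
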